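\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Rank}{\mathcal{L}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Dom}{\mathcal{B}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\fst}{\mathrm{top}}
\newcommand{\snd}{\mathrm{sec}}
\newcommand{\plu}{\mathrm{Plu}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\IAC}{\mathrm{IAC}}

\begin{document}

\title{Undetectable Manipulation in Elections\\ and the Plurality Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Misra, and Narahari proposed detecting manipulation instead of preventing it, and suggested that the records of many elections might supply the evidence that one election cannot. We ask for which anonymous, deterministic voting rules on $m\ge 3$ candidates this is true. A rule is \emph{auditable} if successful coalitional manipulation cannot occur with positive probability without changing the distribution of the reported ballots.

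Our main theorem singles out plurality. Suppose that coalitions of any size may misreport and may also change the turnout by a fraction $\eta$, where $\eta>0$ is arbitrarily small. Then plurality is auditable, and every auditable rule that satisfies the majority criterion elects the plurality winner whenever her lead is at least a constant depending only on $m$ and $\eta$. This is false for $\eta=0$. The theorem is also robust. In large elections under impartial anonymous culture with geometrically distributed ballot counts, a rule that satisfies the majority criterion has a vanishing rate of undetectable manipulation if and only if it agrees with plurality with probability tending to one.

When the turnout is fixed, plurality and veto are the only auditable scoring rules. For every other scoring rule, every Condorcet extension, and STV, with $m$ fixed, a constant fraction of large impartial culture elections can be manipulated while the distribution of the ballots stays exactly the same.
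\end{abstract}

\keywords{Computational social choice, voting, manipulation, detection, plurality}

\section{Introduction}

A voting rule turns the rankings reported by the voters into a winner. The voters need not report what they believe. By the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite}, every non-dictatorial rule with at least three possible winners sometimes rewards a voter for lying. Computational hardness was proposed as a defense \cite{btt}, but quantitative versions of the theorem show that successful lies are not rare \cite{fkkn,mr}.

If manipulation cannot be prevented, one may still hope to notice it. A single election is of little help, since any ballot might be sincere. A long series of elections is more promising. An authority that knows how honest ballots are distributed can compare this distribution with what it observes. This works only if manipulation disturbs the distribution, and whether it must do so depends on the voting rule. That dependence is the subject of this paper.

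\subsection{Related Work}

Dey, Misra, and Narahari \cite{dmn} introduced the detection of manipulators as a topic in computational social choice. They call a set of voters a coalition of \emph{possible} manipulators if its ballots can be explained as a successful manipulation. They study the complexity of recognizing such coalitions for scoring rules, maximin, Bucklin, and STV.

The closest structural results concern lies that are profitable in both directions. Sanver and Zwicker \cite{sz} call a rule \emph{one-way monotonic} if a profitable change of one ballot is never also profitable in reverse, and show that all scoring rules have this property. Peters \cite{peters}, correcting and improving a result of theirs, shows that every Condorcet extension on at least four candidates can be manipulated by reversing a ballot, for odd $n\ge15$ and even $n\ge24$ voters. With three candidates, maximin avoids this paradox. In our terms, these are statements about manipulation cycles of length two. We consider cycles of all lengths, and measure how much probability they can carry.

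The link between undetectable deviations and cycles is known in mechanism design with payments, through the work of Rochet \cite{rochet} and Rahman \cite{rahman}. Proposition~\ref{prop:cycle} below is an elementary ordinal counterpart of it. Whether profitable deviations must be statistically visible has also been asked of blockchain protocols \cite{bw,clwz}. Acyclicity is studied in iterative voting \cite{mprj}, where arguments that track the winning plurality score are common. There the true preferences stay fixed along a path, whereas here each profile on a path is the truth for the next step. Manipulation through abstention and through additional ballots is studied in \cite{moulin} and \cite{conitzer}, respectively. The classical characterizations of plurality \cite{richelson,ching} use neutrality and consistency across electorates, and we assume neither. We know of no earlier characterization of a voting rule by the detectability of its manipulations.

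\subsection{Motivation}

A finding of possible manipulation proves nothing, as the authors of \cite{dmn} stress. Their case for the notion rests on the hope that such findings, collected over many elections, add up to evidence of actual manipulation. They do not prove that they do.

There is an obstacle that no algorithm can overcome. Suppose that a coalition gains by turning the profile $P_1$ into $P_2$, another by turning $P_2$ into $P_3$, and a third by turning $P_3$ into $P_1$. If the three manipulations happen equally often, each profile is observed exactly as often as it would be under honest voting. The winner changes in every manipulated election, and yet no test has any power, however long the record. We therefore ask which rules are free of this obstacle, and how serious it is for the others.

\subsection{Contributions}

All rules in this paper are anonymous and deterministic, and the number $m\ge3$ of candidates is fixed. A manipulating coalition may have any size. It may rewrite its own ballots, and it may change the turnout by at most a fraction $\eta$ by withholding or adding ballots. The case $\eta=0$ is the model of \cite{dmn}. Our findings are as follows.

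\begin{itemize}
\item Plurality and veto are auditable for every $\eta$ [Theorem~\ref{thm:pv}]. For plurality we give an explicit test. Under the two cultures defined below, the number of elections that it needs stays bounded as the electorate grows [Theorem~\ref{thm:test}].
\item Our main result is a converse. For every $\eta>0$, an auditable rule that satisfies the majority criterion must elect any plurality leader whose lead is at least a constant $\Delta(m,\eta)$ [Theorem~\ref{thm:main}]. If the rule is also homogeneous, it is plurality up to tie breaking [Corollary~\ref{cor:hom}]. The assumption $\eta>0$ cannot be removed [Proposition~\ref{prop:succ}].
\item For $\eta>0$ and large electorates, a rule that satisfies the majority criterion and differs from plurality on a constant fraction of elections can be manipulated undetectably in a constant fraction of elections, and conversely. The fractions refer to impartial anonymous culture with random turnout [Theorem~\ref{thm:stable}].
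\item Even for $\eta=0$, a constant fraction of large impartial culture elections can be manipulated undetectably under every scoring rule other than plurality and veto [Theorem~\ref{thm:scoring}], and under every Condorcet extension and STV [Theorem~\ref{thm:cond}]. This includes the case of three candidates.
\end{itemize}

Table~\ref{tab} lists the consequences for common rules.

\begin{table}[htbp]
\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Voting rule & \ Auditable, $\eta=0$\ \ & \ Auditable, $\eta>0$\ \ \\\hline\hline
Plurality, veto & yes & yes\\\hline
All other scoring rules (e.g., Borda) & no & no\\\hline
All Condorcet extensions (e.g., maximin) & no & no\\\hline
STV & no & no\\\hline
Bucklin & ? & no\\\hline
Successive rule & yes & no\\\hline
\end{tabular}}
\end{center}
\caption{Auditability for $m\ge3$. The entry `?' is not determined in this paper.}\label{tab}
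\end{table}

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:def} defines auditability and relates it to cycles. Section~\ref{sec:results} contains the theorems and their proofs, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $\Cand$ be a set of $m\ge3$ candidates, $\Rank$ the set of their linear orders, and $L=m!$. A \emph{profile} is a vector $P\in\mathbb{Z}_{\ge0}^{\Rank}$ that counts the ballots of each kind. Its \emph{turnout} $|P|$ is the total count. Profiles are added and compared coordinatewise. We write $P_{ab}$ for the profile consisting of those ballots of $P$ that rank $a$ above $b$, so that $P=P_{ab}+P_{ba}$. The \emph{margin} of $a$ over $b$ is $D(a,b)=|P_{ab}|-|P_{ba}|$.

The number of ballots that rank $c$ first is $\pl_P(c)$. The largest and second largest of these $m$ numbers are $\fst(P)$ and $\snd(P)$, and their difference is the \emph{lead}. If the lead is positive, the candidate with the most first places is the \emph{leader}. A \emph{$c$-bloc} is a profile in which every ballot ranks $c$ first.

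A \emph{voting rule} is any map $f$ from profiles to candidates. It is \emph{majoritarian} if it satisfies the majority criterion, that is, $f(P)=c$ whenever $\pl_P(c)>|P|/2$. It is \emph{homogeneous} if $f(tP)=f(P)$ for all integers $t\ge1$. In the named rules below, ties are broken by a fixed order of the candidates.

\begin{itemize}
\item \textbf{Scoring rules:} For reals $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$, a ballot gives $\alpha_i$ points to its $i$th candidate, and the highest total wins. The rule is \emph{plurality}, written $\plu$, if $\alpha_2=\alpha_m$. It is \emph{veto} if $\alpha_1=\alpha_{m-1}$.
\item \textbf{Condorcet extensions:} These are the rules that elect a candidate whenever she has a positive margin over every rival. Maximin is an example.
\item \textbf{Bucklin:} The winner minimizes the depth $i$ such that at least half of the ballots place her in the first $i$ positions.
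\item \textbf{STV:} A candidate with the fewest first places is deleted from all ballots, and this is repeated until one candidate remains.
\item \textbf{Successive rule:} For a fixed order $c_1,\dots,c_m$, the winner is the first $c_i$ with $i<m$ that more than half of the ballots rank above all of $c_{i+1},\dots,c_m$. If there is none, $c_m$ wins.
\end{itemize}

A \emph{culture} is a probability distribution on profiles. In the \emph{impartial culture} $\IC_n$, there are $n$ independent uniform ballots. In $\IAC_N$, for $N\ge2$, the $L$ counts are independent and geometric:
\[
\IAC_N(P)=N^{-L}(1-1/N)^{|P|}.
\]
Given the turnout, all profiles are equally likely, so this is \emph{impartial anonymous culture} with a random turnout of order $N$. As $N\to\infty$, the vector $P/N$ converges in distribution to $L$ independent exponential variables.

\section{Problem Formulation}\label{sec:def}

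Suppose that $a$ wins under honest voting. The voters who prefer $b$ to $a$ may replace their ballots in order to elect $b$. They cannot touch anyone else's ballot.

\begin{definition}{\bf(Manipulation)}\\
Let $f(P)=a$ and $f(Q)=b$. We write $P\to Q$, and call this a \emph{manipulation}, if
\[
a\ne b,\qquad P_{ba}\ne0,\qquad P_{ab}\le Q .
\]
For $\eta\in[0,\infty]$, it is an \emph{$\eta$-manipulation} if also $\bigl||Q|-|P|\bigr|\le\eta|P|$. An \emph{$\eta$-cycle} is a directed cycle of $\eta$-manipulations.
\end{definition}

A profile $Q$ has a coalition of possible manipulators in the sense of \cite{dmn} exactly when some $0$-manipulation ends at $Q$. A positive $\eta$ lets some members of the coalition stay at home, or lets the coalition bring in additional ballots.

\begin{definition}{\bf(Undetectable Scheme)}\\
An \emph{$\eta$-scheme} for a culture $\mu$ is a pair $(P,Q)$ of random profiles such that $P$ has law $\mu$ and, almost surely, either $Q=P$ or $P\to Q$ is an $\eta$-manipulation. Its \emph{rate} is $\Pr[Q\ne P]$. It is \emph{undetectable} if $Q$ also has law $\mu$. We write $\rho_\eta(f,\mu)$ for the supremum of the rates of undetectable $\eta$-schemes.
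\end{definition}

Here $P$ is the honest profile and $Q$ is the reported one. The rate is the probability that manipulation changes the winner.

\begin{definition}{\bf(Auditable Rule)}\\
A rule $f$ is \emph{$\eta$-auditable} if $\rho_\eta(f,\mu)=0$ for every culture $\mu$.
\end{definition}

\subsection{Discussion}

Let a scheme be repeated independently. If it is undetectable, the whole record has the same law as an honest record, so even an auditor who knows $\mu$ exactly learns nothing. Otherwise some profile appears with the wrong frequency, and that auditor eventually notices. A scheme may use different coalitions in different elections, and we do not require it to be an equilibrium. Auditability is thus a guarantee against every pattern of successful manipulation.

Clearly $\rho_\eta$ is nondecreasing in $\eta$. The next two propositions reduce its study to that of cycles.

\begin{proposition}\label{prop:pack}
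Suppose that we are given a list of $t$ $\eta$-cycles. If each profile lies on at most $\kappa$ of them, and each profile on them has probability at least $p$ under $\mu$, then $\rho_\eta(f,\mu)\ge 2tp/\kappa$.
\end{proposition}

\begin{proof}
For every arc $R\to S$ of every listed cycle, add mass $p/\kappa$ to the pair $(R,S)$. Each profile $R$ sends and receives the same mass, which is at most $\mu(R)$. Put the rest of $\mu(R)$ on $(R,R)$. Both marginals are $\mu$, and each cycle has at least two arcs.
\qed\end{proof}

\begin{proposition}\label{prop:cycle}
Let $\mu$ be any culture with full support. The following are equivalent: (a) $f$ is $\eta$-auditable; (b) $\rho_\eta(f,\mu)=0$; (c) $f$ has no $\eta$-cycle.
\end{proposition}

\begin{proof}
Trivially (a) implies (b), and (b) implies (c) by Proposition~\ref{prop:pack}. Suppose that (a) fails. Then some undetectable scheme $(P,Q)$ uses some arc $R\to S$ with positive probability. Let $\mathcal{A}$ consist of $S$ and all profiles reachable from it by $\eta$-manipulations. The event $P\in\mathcal{A}$ implies $Q\in\mathcal{A}$, and the two events are equally likely, so they coincide almost surely. Hence $R\in\mathcal{A}$, and (c) fails.
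\qed\end{proof}

\section{Results}\label{sec:results}

\subsection{Plurality and Veto Voting Rules}

\begin{theorem}\label{thm:pv}
Plurality and veto are $\eta$-auditable for every $\eta\in[0,\infty]$.
\end{theorem}

\begin{proof}
Let $P\to Q$ change the winner from $a$ to $b$. Represent the tie breaking order by adding distinct constants in $[0,1)$ to the candidates' counts, so that no ties occur.

Under plurality, every ballot that ranks $a$ first lies in $P_{ab}\le Q$. So the count of $a$ does not fall, and the count of $b$ in $Q$ exceeds it. Thus the winner's count strictly increases.

Under veto, the winner has the smallest count of last places. In $P$, the count of $b$ exceeds that of $a$. Every ballot that ranks $b$ last lies in $P_{ab}\le Q$, so the count of $b$ does not fall. Again the winner's count strictly increases. Neither rule has a cycle.
\qed\end{proof}

For plurality, the same argument gives
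\begin{equation}\label{eq:trace}
P\to Q\quad\Longrightarrow\quad \snd(Q)\ge\fst(P).
\end{equation}
A manipulated election therefore has an inflated winning score or a narrow lead. This yields a test that works even if the manipulators coordinate across elections and know all the honest profiles in advance.

\begin{theorem}\label{thm:test}
Let $\eps,\delta,g,\tau>0$. Suppose that under $\mu$ the variable $\fst$ has mean $\theta$ and variance at most $\tau^2$, and that the lead is less than $g$ with probability at most $\eps/2$. Consider
\[
t\ge \frac{16(\tau+g)^2}{g^2\eps^2\delta}
\]
plurality elections with independent honest profiles $P_i\sim\mu$ and reported profiles $Q_i$, where $Q_i=P_i$ or $P_i\to Q_i$. Raise an alarm if
\[
\frac1t\sum_{i=1}^t\max\{\fst(Q_i),\,\snd(Q_i)+g\}>\theta+\frac{3g\eps}{4}.
\]
Under honest voting, the alarm has probability at most $\delta$. Whatever the manipulators do, the probability that at least $\eps t$ elections are manipulated and no alarm is raised is at most $\delta$.
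\end{theorem}

\begin{proof}
Let $T=\max\{\fst,\snd+g\}$. The difference $T-\fst$ lies in $[0,g]$, and it vanishes when the lead is at least $g$. Under $\mu$, therefore, $T$ has mean at most $\theta+g\eps/2$ and standard deviation at most $\tau+g$. Chebyshev's inequality gives the first claim.

We always have $T(Q_i)\ge\fst(P_i)$, and by \eqref{eq:trace} we have $T(Q_i)\ge\fst(P_i)+g$ in a manipulated election. If $\eps t$ manipulations raise no alarm, the average of the $\fst(P_i)$ is at most $\theta-g\eps/4$. Chebyshev's inequality gives the second claim.
\qed\end{proof}

Under $\IC_n$ we may take $\tau=\sqrt n$, and under $\IAC_N$ we may take $\tau$ to be a constant multiple of $N$. In both cases the difference of two first-place counts, divided by $\tau$, has a limit law with bounded density. So in large electorates we may take $g=\Omega(\eps\tau)$. Then $O(\eps^{-4}\delta^{-1})$ elections suffice, with a constant that depends only on $m$.

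\subsection{Majoritarian Voting Rules}

The majority criterion says that a leader wins when the opposing ballots are fewer than her own. We show that, if there are no cycles, she also wins when they are $\lambda$ times as many, provided that no single rival comes close to her. We raise $\lambda$ from $1$ to $m-1$ in small steps. At each step, the profiles already known to obey plurality supply the return path of a cycle. This is why a small change of turnout is enough.

Call a profile $X$ \emph{$(\lambda,j)$-light} if $\fst(X)\le j$ and $|X|\le\lambda j$. Fix an integer $k^*$, and let $\Dom$ be the set of profiles $P$ with $\fst(P)\le k^*$. For a real $\lambda\ge1$ and an integer $M\ge1$, consider the following property of a rule $f$.

\begin{quote}
$H(\lambda,M)$: We have $f(X+U)=c$ whenever $X+U\in\Dom$, $\pl_X(c)=0$, and, for some integer $j\ge0$, $X$ is $(\lambda,j)$-light and $U$ is a $c$-bloc with $|U|\ge j+M$.
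\end{quote}

\begin{lemma}\label{lem:step}
Let $0<\eta\le1$, $\sigma=\eta/2$, $K=\lceil 26m^2/\eta\rceil$, and $1\le\lambda\le m-1$. Suppose that $\Dom$ contains no $\eta$-cycle of $f$ of length at most five. Then $H(\lambda,M)$ implies $H(\lambda+\sigma,KM)$.
\end{lemma}

\begin{proof}
Assume $H(\lambda,M)$, and let $P=X_0+U_0$ violate $H(\lambda+\sigma,KM)$. Here $U_0$ is a $b_0$-bloc of size $k\ge KM$, we have $\pl_{X_0}(b_0)=0$, the profile $X_0$ is $(\lambda+\sigma,k-KM)$-light, and $f(P)\ne b_0$. Put $k_0=k-12mM$. Then
\begin{equation}\label{eq:X0}
k_0\ge 6M,\qquad \fst(X_0)\le k_0,\qquad |X_0|+6M\le(\lambda+\sigma)k .
\end{equation}
We work inside the set
\[
\Win=\{R:\ \fst(R)\le k,\ \ (\lambda+1-\sigma)k\le|R|\le(\lambda+1+\sigma)k\}\subseteq\Dom .
\]
Turnouts in $\Win$ are at least $k$ and differ by at most $\eta k$. So every manipulation within $\Win$ is an $\eta$-manipulation, and $\Win$ contains no closed walk of one to five manipulations. Since $\sigma k\ge13m^2M$ and $\lambda+1\le m$, we have
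\begin{equation}\label{eq:window}
(\lambda+1)k_0-1\ge(\lambda+1-\sigma)k .
\end{equation}
By $H(\lambda,M)$, the profile $X_0$ is not $(\lambda,k_0)$-light. Hence $|X_0|>\lambda k_0$, and \eqref{eq:X0} and \eqref{eq:window} give $P\in\Win$.

\medskip\noindent\textbf{Claim 1.} \emph{Let $j$ be an integer with $k_0\le j\le k-3M$. Let $R,S\in\Win$ and $w=f(R)$. Suppose that for some $c\ne w$ we have $R_{cw}\ne0$ and $R_{wc}$ is $(\lambda,j)$-light. Suppose also that $\pl_S(b)\ge j+3M$ for some $b\ne f(S)$. Then a walk of three or four manipulations leads from $R$ to $S$ within $\Win$.}

\smallskip
Let $g=\lfloor\lambda j\rfloor$, so that $j\le g\le(m-1)j$. Choose the following profiles.
\begin{itemize}
\item $Y\le S$ is a $b$-bloc of size $j+3M$.
\item $F_1$ is obtained from $R_{wc}$ by adding ballots that rank $c$ last, so that $|F_1|=g$ and $\fst(F_1)\le j$. This is possible because $g\le(m-1)j$.
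\item $U_1$ is a $c$-bloc of size $j+M$ that ranks $w$ last.
\item $F_2$ has $g-j$ ballots that rank $w$ last. Their first choices lie outside $\{c,w\}$, and $\fst(F_2)\le j$.
\item $U_2$ is a $w$-bloc of size $j+2M$. If $b=w$, we take $U_2\le Y$. Otherwise $U_2$ ranks $b$ last.
\item If $b\ne w$, then $F_3$ has $g-j$ ballots that rank $b$ last. Their first choices lie outside $\{w,b\}$, and $\fst(F_3)\le j$.
\end{itemize}
Set
\[
R_1=F_1+U_1,\qquad R_2=(U_1+F_2)+U_2,\qquad R_3=(U_2+F_3)+Y,
\]
the last only if $b\ne w$. Their turnouts are $g+j+M$, $g+j+3M$, and $g+j+5M$. These lie between $(\lambda+1)k_0-1$ and $(\lambda+1)k$, and no candidate has more than $k$ first places, so the profiles are in $\Win$. Their first summands are $(\lambda,j)$-light, $(\lambda,j+M)$-light, and $(\lambda,j+2M)$-light, respectively. By $H(\lambda,M)$, their winners are $c$, $w$, and $b$.

Now $R\to R_1$ because $R_{wc}\le F_1$, and $R_1\to R_2$ because $(R_1)_{cw}=U_1$. For every $x\ne w$ we have $(R_2)_{wx}=U_2$. So $R_2\to S$ if $b=w$, and $R_2\to R_3$ otherwise. In the latter case $(R_3)_{bx}=Y$ for every $x\ne b$, so $R_3\to S$. At each step the ballots that must be kept form a proper part of the profile, as the definition of a manipulation requires. This proves Claim~1.

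\medskip
Say that $X$ \emph{blocks $b$ at level $\ell$} if there is a profile $R\in\Win$, with winner $v\ne b$, such that $X=R_{vb}$, $R_{bv}\ne0$, and some losing candidate has at least $\ell$ first places in $R$. In that case $\pl_X(b)=0$, and $X$ also blocks $b$ at every lower level. All levels below are integers.

\medskip\noindent\textbf{Claim 2.} \emph{Let $k_0+3M\le\ell\le k$. Suppose that $X$ blocks $b$ at level $\ell$ and that $\fst(X)\le\ell-3M$.}
\begin{enumerate}
\item[(i)] \emph{We have $|X|>\lambda(\ell-3M)$. In particular, at least two candidates occur as first choices in $X$.}
\item[(ii)] \emph{Suppose also that $|X|\le(\lambda+\sigma)k$. Let $Y$ be any $b$-bloc of size $\ell-3M$, and let $w=f(X+Y)$. Then $w\ne b$. Moreover, if some ballot of $Y$ ranks $c$ above $w$, then $(X+Y)_{wc}$ blocks $c$ at level $\ell-3M$.}
\end{enumerate}

Let $R$ and $v$ witness the blocking, and put $j=\ell-3M$. If (i) failed, $X=R_{vb}$ would be $(\lambda,j)$-light, and Claim~1 with $S=R$ would give a closed walk of length at most four.

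For (ii), part (i) and \eqref{eq:window} show that $X+Y\in\Win$. Suppose that $b$ wins there. Then $R\to X+Y$. Also $(X+Y)_{bv}=Y$ is $(\lambda,j)$-light, and $(X+Y)_{vb}=X\ne0$. So Claim~1 leads from $X+Y$ back to $R$, closing a walk of length at most five. Hence $b$ loses in $X+Y$ while having $\ell-3M$ first places. The profile $X+Y$ is then a witness for the last assertion. This proves Claim~2.

\medskip\noindent\textbf{Claim 3.} \emph{Let $k_0+15M\le\ell\le k$, and suppose that $X\le X_0$ blocks $b$ at level $\ell$. Then some $X'\le X$, with fewer distinct first choices than $X$, blocks some candidate at level $\ell-12M$.}

\smallskip
By \eqref{eq:X0}, every subprofile of $X_0$ satisfies both size conditions of Claim~2 at every level from $k_0+3M$ to $k$. By Claim~2(i), $X$ has two distinct first choices $e$ and $e'$. Neither of them is $b$. We apply Claim~2(ii) up to four times.

\emph{First application.} Add to $X$ a bloc of ballots $b\succ e\succ\cdots$, and let $w\ne b$ be the winner. If $w\ne e$, then $X_{we}$ blocks $e$ at level $\ell-3M$. It has no ballot with $e$ first, and we are done. If $w=e$, then $X_1=X_{eb}$ blocks $b$ at level $\ell-3M$.

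\emph{Second application.} Do the same with $X_1$ and $e'$. Either we are done, or $X_2=(X_1)_{e'b}$ blocks $b$ at level $\ell-6M$. Every ballot of $X_2$ ranks both $e$ and $e'$ above $b$.

\emph{Third application.} By Claim~2(i) and \eqref{eq:X0}, $|X_2|>\ell-9M\ge12M$. So there are integers $y,y'$ with $y+y'=\ell-9M$ and
\[
6M\le y\le|(X_2)_{e'e}|+6M,\qquad 6M\le y'\le|(X_2)_{ee'}|+6M .
\]
Let $Y$ consist of $y$ ballots $b\succ e\succ e'\succ\cdots$ and $y'$ ballots $b\succ e'\succ e\succ\cdots$. Let $w=f(X_2+Y)\ne b$. Put $c=e'$ if $w=e$, and $c=e$ otherwise. Some ballots of $Y$ rank $c$ second, and hence above $w$. So, with $Z=Y_{wc}$, the profile
\[
X_3=(X_2)_{wc}+Z
\]
blocks $c$ at level $\ell-9M$. The size of $Z$ is $y$ if $w=e$, it is $y'$ if $w=e'$, and it is $0$ otherwise. In all three cases,
\[
|Z|\le\ell-15M\qquad\text{and}\qquad|Z|\le|(X_2)_{cw}|+6M .
\]
Recall that $Z$ is a $b$-bloc and that $\pl_{X_2}(b)=0$. Using \eqref{eq:X0}, we get $\fst(X_3)\le\ell-15M$ and $|X_3|\le|X_2|+6M\le(\lambda+\sigma)k$. Thus Claim~2 applies to $X_3$.

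\emph{Fourth application.} Add to $X_3$ a bloc $Y'$ of $\ell-12M$ ballots $c\succ b\succ\cdots$, and let $w'\ne c$ be the winner. All ballots of $X_2$ rank $c$ above $b$, so $(X_3+Y')_{bc}=Z$. If $w'=b$, then $Z$ blocks $c$ at level $\ell-12M$. This contradicts Claim~2(i), because $|Z|\le\ell-15M$. Hence $w'\notin\{b,c\}$, and $X'=(X_3+Y')_{w'b}$ blocks $b$ at level $\ell-12M$. All ballots of $Z$ and $Y'$ rank $b$ above $w'$, so $X'\le(X_2)_{wc}\le X$. The candidate $c$ is a first choice in $X$ and not in $X'$. This proves Claim~3.

\medskip
To finish, let $a=f(P)$. The profile $P_{ab_0}\le X_0$ blocks $b_0$ at level $k$, and it has at most $m-1$ distinct first choices. Apply Claim~3 successively $m-2$ times. We obtain a subprofile of $X_0$ that has at most one first choice and blocks a candidate at level $k-12(m-2)M=k_0+24M$. This contradicts Claim~2(i).
\qed\end{proof}

For $0<\eta\le1$, define
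\[
\Delta=\Delta(m,\eta)=\lceil 26m^2/\eta\rceil^{\lceil 2(m-2)/\eta\rceil},
\]
and for $\eta>1$ put $\Delta(m,\eta)=\Delta(m,1)$. The next lemma allows some slack in the majority criterion, which we will need for Theorem~\ref{thm:stable}.

\begin{lemma}\label{lem:slack}
Let $\eta>0$, and let $q\ge1$ be an integer. Suppose that $f(R)=c$ whenever $\pl_R(c)\ge|R|-\pl_R(c)+q$. Let $P$ be a profile with lead at least $\Delta q$ whose leader is not elected. Then $f$ has an $\eta$-cycle of length at most five in which every profile $R$ satisfies $\fst(R)\le\fst(P)$.
\end{lemma}

\begin{proof}
We may assume that $\eta\le1$. Take $k^*=\fst(P)$, and suppose that there is no such cycle. The hypothesis gives $H(1,q)$. After $\lceil2(m-2)/\eta\rceil$ applications of Lemma~\ref{lem:step}, we have $H(\lambda,\Delta q)$ for some $\lambda\ge m-1$. The ballots of $P$ that do not rank the leader first form a $(\lambda,k^*-\Delta q)$-light profile. So the leader is elected, a contradiction.
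\qed\end{proof}

Lemma~\ref{lem:slack} with $q=1$ and Proposition~\ref{prop:cycle} give our main result.

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $\eta>0$. Every majoritarian $\eta$-auditable voting rule elects the plurality winner in every profile whose lead is at least $\Delta(m,\eta)$.
\end{theorem}

\begin{corollary}\label{cor:hom}
Let $m\ge3$ and $\eta>0$. Plurality is majoritarian, homogeneous, and $\eta$-auditable. Every rule with these three properties elects the plurality winner whenever there is no tie for the most first places.
\end{corollary}

\begin{proof}
The first sentence follows from Theorem~\ref{thm:pv}. If $P$ has a positive lead, then the multiple $\Delta P$ has lead at least $\Delta$, and $f(P)=f(\Delta P)$.
\qed\end{proof}

Consider the profile with four ballots $a\succ b\succ c$, three ballots $b\succ c\succ a$, and two ballots $c\succ b\succ a$, with any further candidates at the bottom. Bucklin, STV, every Condorcet extension, and the successive rule with $c_1=a$ reject the leader $a$ in all its multiples. These rules are majoritarian, so none of them is $\eta$-auditable for any $\eta>0$. The last one, which is also homogeneous, shows that Theorem~\ref{thm:main} and Corollary~\ref{cor:hom} fail at $\eta=0$.

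\begin{proposition}\label{prop:succ}
The successive rule is $0$-auditable.
\end{proposition}

\begin{proof}
Suppose that a $0$-manipulation $P\to Q$ changes the winner from $c_i$ to $c_j$ with $j>i$. The ballots that rank $c_i$ above all later candidates lie in $P_{c_ic_j}\le Q$. They still form a majority in $Q$, so $c_j$ cannot win there. Hence every $0$-manipulation lowers the index of the winner, and there is no $0$-cycle.
\qed\end{proof}

A single cycle carries very little probability. We next show that frequent disagreement with plurality produces enough disjoint cycles to hide manipulation at a constant rate.

\begin{theorem}\label{thm:stable}
Fix $m\ge3$ and $\eta\in(0,\infty]$. For every $\eps>0$ there are $\delta>0$ and $N_0$ such that, for all $N\ge N_0$ and all majoritarian rules $f$,
\[
\IAC_N(f\ne\plu)\ge\eps\quad\Longrightarrow\quad\rho_\eta(f,\IAC_N)\ge\delta .
\]
Moreover, for any sequence $(f_N)$ of majoritarian rules, $\rho_\eta(f_N,\IAC_N)\to0$ if and only if $\IAC_N(f_N\ne\plu)\to0$.
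\end{theorem}

\begin{proof}
Implied constants depend only on $m,\eta,\eps$. Under the limit law of $P/N$, ties between first-place counts have probability zero. So there are $A\ge1$ and $\gamma\in(0,1]$ such that, for large $N$, with probability at least $1-\eps/2$ the turnout is at most $AN$ and the lead is at least $\gamma N$. Call a profile \emph{bad} if it has these two properties and $f$ does not elect its leader. Every profile has probability at most $N^{-L}$, so there are at least $\eps N^L/2$ bad profiles.

Let $s=\lfloor\gamma N/((\Delta+1)L)\rfloor$. For each residue $\xi\in\{0,\dots,s-1\}^{\Rank}$, define a rule
\[
f_\xi(R)=f(sR+\xi).
\]
Since $|\xi|<sL$ and $f$ is majoritarian, $f_\xi$ satisfies the hypothesis of Lemma~\ref{lem:slack} with $q=L$. The map $R\mapsto sR+\xi$ takes $\eta$-manipulations of $f_\xi$ to $\eta$-manipulations of $f$.

Suppose that $sR+\xi$ is bad. Then $R$ has the same leader, with a lead of at least $(\gamma N-sL)/s\ge\Delta L$, and $f_\xi$ does not elect her. Lemma~\ref{lem:slack} gives an $\eta$-cycle of $f_\xi$, and hence an $\eta$-cycle of $f$ inside the residue class of $\xi$. The profiles on the latter have turnout at most $sm\,\fst(R)+sL\le(mA+1)N$. So each has probability $\Omega(N^{-L})$.

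A residue class contains at most $(AN/s+1)^L=O(1)$ bad profiles. Thus $\Omega(N^L)$ classes contain such a cycle. Cycles in different classes are disjoint, and Proposition~\ref{prop:pack} gives $\rho_\eta(f,\IAC_N)=\Omega(1)$. This proves the first assertion, and with it the ``only if'' part of the second.

For the ``if'' part, let $\eps_N=\IAC_N(f_N\ne\plu)\to0$, and let $(P,Q)$ be an undetectable scheme for $f_N$ of rate $\rho$. Put $h(u)=u/(N+u)$ and $G(Q)=h(\fst(Q))-h(\snd(Q))$. The variable $h(\fst(Q))-h(\fst(P))$ has mean zero and is at least $-1$. With probability at least $1-2\eps_N$, the rule $f_N$ agrees with plurality on both $P$ and $Q$. On that event the variable is zero if $Q=P$, and by \eqref{eq:trace} it is at least $G(Q)$ otherwise. So for every $x>0$,
\[
0\ge x\bigl(\rho-2\eps_N-\IAC_N(G<x)\bigr)-2\eps_N .
\]
Hence $\rho_\eta(f_N,\IAC_N)\le2\eps_N+2\eps_N/x+\IAC_N(G<x)$. The variable $G$ converges in distribution to an almost surely positive variable. Letting $N\to\infty$ and then $x\to0$ completes the proof.
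\qed\end{proof}

\subsection{Scoring Rules}

From now on the turnout is fixed, so the manipulators can only misreport. We build a pattern of zero-sum vectors in $\mathbb{R}^{\Rank}$ and place a copy of it next to many typical profiles. Call a profile $B$ of turnout $n$ \emph{central} if each of its counts is within $\sqrt n$ of $n/L$.

\begin{lemma}\label{lem:transfer}
Let $V$ be a finite set of zero-sum integer vectors, let $A>0$, and put $s=\lceil A\sqrt n\,\rceil$. There is $\delta>0$, depending only on $m,V,A$, such that the following holds for all large $n$. If for every central $B$ the set $\{B+sv:v\in V\}$ contains a $0$-cycle of $f$, then $\rho_0(f,\IC_n)\ge\delta$.
\end{lemma}

\begin{proof}
There are $\Omega(n^{(L-1)/2})$ central profiles. The counts of $B+sv$ are $n/L+O(\sqrt n)$. So for large $n$ it is a profile, and by Stirling's formula it has probability $\Omega(n^{-(L-1)/2})$. Each profile belongs to at most $|V|$ of the sets. Apply Proposition~\ref{prop:pack}.
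\qed\end{proof}

We will use Lemma~\ref{lem:transfer} together with two observations. First, let $\varphi$ be a linear form that vanishes on the all-ones vector, such as a margin or a difference of two scores. Then $\varphi(B)=O(\sqrt n)$ for central $B$. So $\varphi(v)>0$ implies $\varphi(B+sv)>0$ for all central $B$, once $A$ is large enough. Any finite list of such inequalities can be transferred in this way.

Second, call a cyclic sequence of zero-sum vectors $v_i$ and candidates $w_i$ a \emph{tour} if, for every $i$, we have $w_i\ne w_{i+1}$ and $v_{i+1}-v_i$ is strictly positive on all rankings with $w_i\succ w_{i+1}$. If $f(B+sv_i)=w_i$ for all $i$, then the profiles $B+sv_i$ form a closed walk of $0$-manipulations, and so contain a $0$-cycle. The conditions that we impose on the $v_i$ will be strict homogeneous linear inequalities. Real zero-sum solutions can therefore be replaced by rational ones, and then scaled to integers.

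\begin{theorem}\label{thm:scoring}
Let $m\ge3$, and let $f$ be a scoring rule other than plurality and veto. There is $\delta>0$, depending on $f$, such that $\rho_0(f,\IC_n)\ge\delta$ for all large $n$. Consequently, for every $\eta\ge0$, the $\eta$-auditable scoring rules are exactly plurality and veto.
\end{theorem}

\begin{proof}
Let $E$ be the space of zero-sum vectors that give every candidate the score zero. Fix $a\ne b$. We claim that some $u\in E$ is strictly positive on all rankings with $a\succ b$.

If not, Gordan's theorem of the alternative gives a nonzero vector $y\ge0$ that is orthogonal to $E$ and vanishes on all rankings with $b\succ a$. Orthogonality means that, for some reals $\beta_0$ and $\beta_c$,
\[
y(\pi)=\beta_0+\sum_{c\in\Cand}\beta_c\,\alpha_{\mathrm{pos}_\pi(c)},
\]
where $\mathrm{pos}_\pi(c)$ is the position of $c$ in $\pi$. Since $f$ is not veto, $\alpha_i>\alpha_{i+1}$ for some $i\le m-2$. Place $a$ last, and exchange any two other candidates in positions $i$ and $i+1$. As $y$ vanishes on both rankings, all $\beta_c$ with $c\ne a$ are equal. Since $f$ is not plurality, $\alpha_i>\alpha_{i+1}$ for some $i\ge2$. Placing $b$ first shows in the same way that all $\beta_c$ with $c\ne b$ are equal. Because $m\ge3$, all the $\beta_c$ are equal. So $y$ is constant, and hence zero. This contradiction proves the claim.

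For a permutation $\psi$ of the candidates, let $\psi u\in E$ be obtained from $u$ by renaming. It is positive on the rankings with $\psi(a)\succ\psi(b)$. The vector $\sum_\psi\psi u$ is constant and has sum zero, so it is zero. The multigraph with one arc from $\psi(a)$ to $\psi(b)$ for each $\psi$ contains every ordered pair equally often, so it has an Euler circuit $w_0,w_1,\dots$. Let $z_i\in E$ be the sum of the vectors $\psi u$ over the first $i$ arcs. Then $(z_i,w_i)$ is a tour.

Let $e_w$ be the uniform distribution on the rankings with $w$ first, minus the uniform distribution on $\Rank$. It gives $w$ a positive score and every other candidate a negative score. For small $t>0$, the vectors $v_i=z_i+te_{w_i}$ still form a tour, and $w_i$ has the strictly highest score in $v_i$. The two observations and Lemma~\ref{lem:transfer} give the bound. The last sentence of the theorem follows with Theorem~\ref{thm:pv}.
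\qed\end{proof}

\subsection{Condorcet Extensions and STV}

A Condorcet extension may act arbitrarily when the majorities are cyclic. We first restrict its choices by reversing ballots, the device used in \cite{sz,peters}. We then show that the remaining choices form a cycle.

\begin{theorem}\label{thm:cond}
For every $m\ge3$ there are $\delta>0$ and $n_0$ such that $\rho_0(f,\IC_n)\ge\delta$ whenever $n\ge n_0$ and $f$ is a Condorcet extension or STV.
\end{theorem}

\begin{proof}
Fix three candidates $a,b,c$, and call the others \emph{outsiders}. Let $f$ be a Condorcet extension. For each ordering $(x,y,z)$ of $a,b,c$, define
\[
u^{xy}(\pi)=\begin{cases}1&\text{if $x\succ y$ in $\pi$,}\\ 7&\text{if $y\succ z\succ x$ in $\pi$,}\\ -5&\text{otherwise.}\end{cases}
\]
On the six relative orders $xyz$, $xzy$, $zxy$, $zyx$, $yzx$, $yxz$, the values are $1,1,1,-5,7,-5$. So $u^{xy}$ has sum zero, and the six vectors add up to zero. The margins of $u^{xy}$ satisfy $D(x,y)=D(y,z)=D(z,x)=L$. Thus each of the six vectors changes $D(a,b)$, $D(b,c)$, and $D(c,a)$ by a common amount.

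The cyclic sequence $(w_0,\dots,w_5)=(a,b,c,a,c,b)$ uses each ordered pair once. Starting from any zero-sum $z_0$ and putting $z_{i+1}=z_i+u^{w_iw_{i+1}}$, we get a tour. The margins of a zero-sum vector can be prescribed freely, since two rankings that differ by an adjacent exchange differ in just one margin. So we can choose $z_0$ such that, in every $z_i$, the margins $D(a,b)$, $D(b,c)$, $D(c,a)$ are equal, positive, and smaller than every margin of $a$, $b$, or $c$ over an outsider. Perturb each $z_i$ slightly to a rational zero-sum $v_i$, preserving the tour and these strict inequalities, so that
\begin{equation}\label{eq:order}
0<D(z,x)<D(x,y)<D(y,z)\quad\text{in }v_i,
\end{equation}
where $(x,y,z)$ is the cyclic rotation of $(a,b,c)$ with $x=w_i$.

Now let $(x',y',z')$ be any cyclic rotation of $(a,b,c)$ with $D(y',z')<D(z',x')$ in $v_i$. Choose a rational $t$ with $D(y',z')<2t<D(z',x')$. Obtain $v'$ from $v_i$ by moving weight $t$ from a ranking $\pi=(y'\succ z'\succ x'\succ\cdots)$ to its reverse. In $v'$, the candidate $z'$ has a positive margin over every rival. Let $V$ consist of the $v_i$ and all these vectors $v'$, scaled to integers by a common factor. For large $A$ we have $f(B+sv')=z'$ for all central $B$.

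Fix a central $B$. Suppose that $f(B+sv_i)$ is $x'$ or an outsider. Then $\pi$ prefers $z'$ to this winner, and the reverse of $\pi$ has the opposite preference. So $B+sv_i\to B+sv'\to B+sv_i$ is a $0$-cycle. By \eqref{eq:order}, this argument applies to both rotations $(y,z,x)$ and $(z,x,y)$. Unless it yields a cycle, the winner of $B+sv_i$ is not $y$, not $z$, and not an outsider, so it is $w_i$. If that holds for all $i$, the tour yields a cycle. Lemma~\ref{lem:transfer} now applies, and $V$ and $A$ do not depend on $f$.

For STV we use a failure of monotonicity of the familiar kind. With the outsiders at the bottom of every ballot, let
\[
P=6\,(abc)+6\,(bca)+5\,(cab),\qquad Q=8\,(abc)+4\,(bca)+5\,(cab).
\]
Subtract $17/L$ from every coordinate and multiply by $L$ to get zero-sum integer vectors $v$ and $v'$. In every round of STV, a difference of two tallies is a linear form that vanishes on the all-ones vector. So for large $A$ the outsiders are deleted first in both $B+sv$ and $B+sv'$. In $B+sv$, candidate $c$ is deleted next and $a$ wins. In $B+sv'$, candidate $b$ is deleted next and $c$ wins. The ballots $bca$ prefer $c$ to $a$, and the ballots $abc$ prefer $a$ to $c$. So the two profiles form a $0$-cycle, and Lemma~\ref{lem:transfer} applies again.
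\qed\end{proof}

The schemes of Theorems~\ref{thm:scoring} and~\ref{thm:cond} alter only $O(\sqrt n)$ ballots in each manipulated election.

\section{Conclusion}\label{sec:con}

The records of many elections do reveal manipulation under plurality and veto. Under the other scoring rules, Condorcet extensions, and STV, they need not reveal it at all. Once coalitions can change the turnout by an arbitrarily small fraction, auditability and the majority criterion force the plurality winner, except in elections with a bounded lead.

Several questions remain. The coalitions in the proof of Theorem~\ref{thm:main} can be large, and we do not know whether the theorem holds for coalitions limited to a small fraction of the voters. We have not optimized $\Delta$ or the rates $\delta$, and it would be useful to know the true limit of $\rho_0(f,\IC_n)$ for Borda or STV, if it exists. Finally, the successive rule shows that more majoritarian rules are auditable when the turnout is exactly fixed. We do not have a description of all of them.

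\end{document}
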